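# Independent sampling and random nets in problems of global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $(t,m,d)$-net in base $b$ is a set of $N=b^m$ points of the unit cube which is stratified with respect to many partitions at once. We ask whether a net, randomized in any way, can do as well as $cN$ independent points in maximizing every continuous function. In the plane it can, even with $t=0$, and for $t=0$ we find the best $c$. For fixed $b$, fixed $d\ge3$ and $N\to\infty$, no $c>0$ is attainable if $t\le(d-2-\varepsilon)\log_b\log N$, while every $c<1$ is attainable if $t\ge(2d+1+\varepsilon)\log_b\log N$. The obstruction is a rigidity theorem. For fixed $t$ and $d\ge3$, only $\exp O(N(\log\log N)^4)$ nets can be distinguished by their first $m$ digits, against $\exp\Theta(N\log N)$ in the plane. We deduce that, for fixed $t$ and $d\ge3$, no randomization gives a bound $Ce^{-cv}$, uniform in $N$, on the probability of missing an arbitrary set of volume $v/N$.

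## 1 Introduction

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $P$ be the uniform distribution on $\mathcal X$. For a random vector $\Xi=(x_1,\dots,x_N)$ of points of $\mathcal X$, the *record value* of a function $f$ is $M[f,\Xi]=\max_i f(x_i)$. We say that $\Xi$ *dominates the independent sample of size $n$* if

$$\Pr(M[f,\Xi]\le y)\le P(f\le y)^n\quad\text{for all } f\in C(\mathcal X),\ y\in\mathbf R. \tag{1}$$

Every closed set is the zero set of a nonnegative $C^\infty$ function. Hence it is enough to require (1) for smooth $f$, and (1) is equivalent to

$$\Pr(\Xi\subset B)\le P(B)^n\quad\text{for all closed } B\subset\mathcal X. \tag{2}$$

Kondratovich and Zhigljavsky [1] proved that a stratified sample with proportional allocation satisfies (1) with $n=N$; see also [2]. They took this as support for a principle of [3], that a less random and more uniform sample makes a better search. The usual way to increase uniformity further is to stratify with respect to many partitions simultaneously.

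Fix an integer $b\ge2$. An *elementary box* of *shape* $j=(j_1,\dots,j_d)$ is a product of intervals $[a_lb^{-j_l},(a_l+1)b^{-j_l})\subset[0,1)$ with integers $a_l,j_l\ge0$. Its *order* is $|j|=j_1+\dots+j_d$. All boxes below are elementary. For $0\le t\le m$ put

$$N=b^m,\qquad T=b^t,\qquad s=m-t.$$

A multiset of $N$ points is a *$(t,m,d)$-net* if every box of order $s$ contains exactly $T$ of them [4]. The point sets of Sobol', Faure and Niederreiter are examples. A *random net* is any random vector $\Xi$ which is a net with probability one. Nothing else is assumed about its distribution.

Let $n(t,m,d)$ be the largest $n$ such that some random $(t,m,d)$-net dominates the independent sample of size $n$. We set it to zero if there is no net. The *pattern of shape $j$* of a multiset is the list of its counts in the boxes of shape $j$. Let $\nu(t,m,d)$ be the number of different patterns of shape $(m,\dots,m)$ of $(t,m,d)$-nets.

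In Section 2 we show that nets with small $t$ are very scarce when $d\ge3$. In Section 3 we determine the order of the smallest $t$ compatible with $n(t,m,d)\ge cN$, for a fixed $0<c<1/2$ and large $N$. It is zero for $d=2$ and of order $\log\log N$ for $d\ge3$. In Section 4 we show that, for fixed $t$ and $d\ge3$, the loss also occurs near the maximum and affects the high moments of the error. The negative results are asymptotic worst-case statements: the unfavourable function depends on the distribution of $\Xi$.

Earlier comparisons treat particular randomizations. For Owen's scrambling, the variance of an integral estimate is at most a constant times that under independent sampling [5], so variance does not reveal the obstruction found here. Negative dependence of scrambled nets is studied in [6], and specific designs are compared with random search in [7, 8]. Plane nets with $t=0$ have a known explicit description [9, 10]. We know of no earlier bound of the form $\log\nu(t,m,d)=o(N\log N)$ for general fixed $b$, $t$ and $d\ge3$. Changing a small fraction of an independent sample can give it low discrepancy [11, 12]. Our construction for large $t$ is in the same spirit, but it achieves exact stratification.

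The letters $C,c$ denote positive constants which depend only on $b$ and $d$, unless stated otherwise, and may change from line to line. We use Bernstein's inequality in the following form. If $Z$ is a sum of independent centred variables bounded by $K$ in absolute value, then $\Pr(Z\ge a)\le\exp\{-a^2/(2\operatorname{Var}Z+2Ka/3)\}$ for $a>0$.

## 2 The number of nets

The trivial bound on $\log\nu(t,m,d)$ is $dN\log N$. In the plane this is the right order, as the proof of Theorem 2 will show. In higher dimensions it is not.

**Theorem 1.** Let $d\ge3$, $m\ge2$ and $0\le t\le m$. Then

$$\log\nu(t,m,d)\le C\,N\,(t+1)\,b^{t/(d-2)}\log^4m. \tag{3}$$

**Proof.** We show that the digits of a net can be guessed one after another with few mistakes. The guess is a variant of threshold decoding [13], and the points are exposed in random order as in [14].

Fix a shape of order $s$ all of whose entries are at least $\lfloor s/d\rfloor$. Number the points of each net by $p=1,\dots,N$ so that $p$ determines the box of this shape containing the point. The first $\lfloor s/d\rfloor$ digits of every coordinate are then known from $p$.

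Let $\theta_1,\dots,\theta_N$ be independent and uniform on $(0,1)$. We read the $dmN$ digits in order of their position $n=1,\dots,m$, then of their coordinate, then of increasing $\theta_p$. Each guess will depend only on the $\theta$'s and on the digits already read.

*Step 1: runs of positions.* Call $\{n_0+1,\dots,n_0+W\}$ a *run* if

$$1\le W\le\min\Big\{dn_0-s,\ \frac{s-n_0}{2d-3}\Big\}. \tag{4}$$

Start from $n_0=\lfloor s/d\rfloor+1$, take the longest run, replace $n_0$ by $n_0+W$, and repeat while possible. Each run either multiplies $dn_0-s$ by $d+1$ or removes a fraction at least $1/(4d-6)$ of $s-n_0$. So there are at most $C\log m$ runs. They cover all but at most $t+2d$ of the positions $\lfloor s/d\rfloor<n\le m$. At the uncovered positions we guess zero.

Fix a run and a coordinate $i$. By (4) we can fix integers $K_l$, $l\ne i$, such that

$$2W\le K_l\le n_0,\qquad \sum_{l\ne i}K_l=s-n_0+W.$$

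For $0\le V\le2W$ put $n=n_0-W+V\ge1$. The run corresponds to $W<V\le2W$. Let $J_V$ be the set of shapes $j$ with

$$j_i=n-1,\qquad j_l\le K_l\ \ (l\ne i),\qquad \sum_{l\ne i}(K_l-j_l)=V.$$

The entries are automatically nonnegative and the order is $s-1$. The number of these shapes is

$$q(V)=\binom{V+d-2}{d-2},\qquad c(V+1)^{d-2}\le q(V)\le(V+1)^{d-2}.$$

Now fix a net and a point $p$. For $p'\ne p$, let $w_V(p')$ be the fraction of the shapes in $J_V$ for which $p$ and $p'$ lie in the same box. For $V>W$ these weights depend only on digits in positions less than $n$.

Let $\chi(p')$ be the digit of $p'$ in coordinate $i$ and position $n$. Every box with shape in $J_V$ contains exactly $T$ points with each value of this digit. Averaging over $J_V$ gives

$$\sum_{p'\ne p,\ \chi(p')=x}w_V(p')=T-\mathbf 1\{\chi(p)=x\},\qquad x=0,\dots,b-1. \tag{5}$$

Thus the digit of $p$ is the value which is under-represented among its neighbours.

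*Step 2: the guess.* Let $W<V\le2W$. Put $\lambda=10\log m$, $\theta=\theta_p$ and $\psi(w)=\min\{w,\lambda w^2/\theta\}$. As our guess for $\chi(p)$ we take the smallest $x$ minimizing

$$S_x=\frac1\theta\sum_{p':\ \theta_{p'}<\theta,\ \chi(p')=x}\big(w_V(p')-\psi(w_V(p'))\big).$$

Condition on $\theta$, and define

$$L_V=\sum_{p'\ne p}\psi(w_V(p')),\qquad L'_V=\sum_{p':\ \chi(p')\ne\chi(p)}\psi(w_V(p')).$$

Different points contribute independently to the scores $S_x$. A point of weight $w$ contributes only if $w<\theta/\lambda$. Its contribution then lies in $[0,1/\lambda]$ and has variance at most $w^2/\theta=\psi(w)/\lambda$.

Suppose that $L'_V\le(1+L_V)/4$, and put $a=(1+L_V)/2$. By (5), for $x\ne\chi(p)$ the difference $S_x-S_{\chi(p)}$ has mean at least $1+L_V-2L'_V\ge a$. Its variance is at most $2a/\lambda$. By Bernstein's inequality it is nonpositive with probability at most $e^{-3\lambda a/14}\le1/m$. In all cases, therefore,

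$$\Pr(\text{wrong guess}\mid\theta)\le\frac bm+\frac{4L'_V}{1+L_V}. \tag{6}$$

*Step 3: summation over a run.* We claim that

$$\sum_{V=W+1}^{2W}\frac{L'_V}{1+L_V}\le C(t+1)R,\qquad R=(\lambda T/\theta)^{1/(d-2)}\ge1. \tag{7}$$

Every term is at most one, so we may assume $R<W$. Put $\sigma_0=\lceil W/R\rceil\le2W/R$.

For $p'\ne p$, let $\ell_l\le\infty$ be the number of common leading digits of $p$ and $p'$ in coordinate $l$. Put

$$g=\sum_{l\ne i}(K_l-\ell_l)_+,\qquad u=\ell_i+1-n_0+W.$$

Counting shapes, we find

$$w_V(p')=\frac{q(V-g)}{q(V)}\ \text{ if } g\le V\le u,\qquad w_V(p')=0\ \text{ otherwise}.$$

For $V<u$ the two points have the same digit. Hence $p'$ can contribute to $L'_V$ only when $V=u$, and we need only consider points with $W<u\le2W$ and $\sigma:=u-g\ge0$.

Sum (5) over $x$, multiply by $q(V)$, and sum over $0\le V\le2W$. Each point under consideration contributes $q(0)+\dots+q(\sigma)\ge c(\sigma+1)^{d-1}$. Therefore

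$$\sum_{p'}(\sigma+1)^{d-1}\le CTW^{d-1}.$$

It follows that the points with $\sigma<\sigma_0$ contribute to (7) at most

$$\frac{C\lambda}{\theta W^{2d-4}}\sum_{p':\ \sigma<\sigma_0}(\sigma+1)^{2d-4}\le CR^{d-2}\Big(\frac{\sigma_0}{W}\Big)^{d-3}\le CR.$$

If $\sigma\ge\sigma_0$ and $u-\sigma_0/2\le V\le u$, then $q(V-g)\ge2^{2-d}q(\sigma)$ and $q(V)\le q(u)$. Consequently

$$\psi(w_V(p'))\ge\kappa\,\psi(w_u(p')),\qquad\kappa=4^{2-d}.$$

Cut $\{W+1,\dots,2W\}$ into at most $2R+1$ intervals, each with at most $\lceil\sigma_0/2\rceil$ elements, and fix one of them. Let $y_V$ be the contribution to $L'_V$ of the points with $\sigma\ge\sigma_0$. Let $Y_V=\kappa\sum_{V'\ge V}y_{V'}$, where $V'$ stays in the interval. The last display and (5) give $Y_V\le L_V\le bT-1$. Summing over the interval,

$$\sum_V\frac{y_V}{1+L_V}\le\frac1\kappa\sum_V\frac{Y_V-Y_{V+1}}{1+Y_V}\le\frac1\kappa\sum_V\log\frac{1+Y_V}{1+Y_{V+1}}\le\frac{\log(bT)}\kappa .$$

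Adding over the intervals proves (7).

*Step 4: counting.* Bound the left side of (7) by $m$ for $\theta<1/m$, and use (7) for $\theta\ge1/m$. Its integral over $\theta$ is then at most $C(t+1)T^{1/(d-2)}\log^2m$. Add (6) over all runs and coordinates, and include the uncovered positions. For every net, the expected total number of mistakes is at most $\mu N$, where

$$\mu=C(t+1)T^{1/(d-2)}\log^3m\ge1.$$

Choose one numbered net for each of the $\nu=\nu(t,m,d)$ patterns. By Markov's inequality and Fubini's theorem, there are distinct $\theta_1,\dots,\theta_N$ for which at least half of these nets cause at most $2\mu N$ mistakes. For these times, the places of the mistakes and the correct digits at those places determine all $dmN$ digits. Hence

$$\frac\nu2\le\sum_{r\le2\mu N}\binom{dmN}{r}b^r\le(bm)^{2\mu N}\Big(1+\frac1m\Big)^{dmN},$$

which gives (3). ∎

For fixed $t$, the bound (3) is sharp up to the factor $\log^4m$ whenever a net exists. Indeed, consider the boxes of shape $(m-\max\{t,1\},0,\dots,0)$. In each of them, the $m$-th digits of the first coordinates can be permuted if $t=0$, or replaced by any common value if $t\ge1$. This gives at least $2^{N/b^{t+1}}$ patterns.

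## 3 Stochastic dominance for random nets

We now compare random nets with independent samples by the criterion (1). Put

$$\eta_b=\frac{\log b!}{b\log b}\in[1/2,1).$$

**Theorem 2.** Let $m\ge2$ and $0\le t\le m$. Then

(i) $n(0,m,2)=\lfloor\eta_bN\rfloor$;

(ii) for $d\ge3$,
$$\frac{n(t,m,d)}N\le C\,(t+1)\,b^{t/(d-2)}\,\frac{\log^4m}{m};$$

(iii) for every $d\ge2$,
$$\frac{n(t,m,d)}N\ge1-C\Big(\frac{m^{2d+1}}{b^t}\Big)^{1/2}.$$

**Proof.** A random net takes some pattern of shape $(m,\dots,m)$ with probability at least $1/\nu(t,m,d)$. The closures of the boxes occupied in this pattern have total volume at most $N^{1-d}$. By (2),

$$n(t,m,d)\le\frac{\log\nu(t,m,d)}{(d-1)\log N}. \tag{8}$$

Together with Theorem 1, this proves (ii).

For (i), number the points of a $(0,m,2)$-net by the first $m$ digits of their second coordinate. Choose the digits of the first coordinate in positions $k=1,\dots,m$ in turn. Before step $k$, each box of shape $(k-1,m-k)$ contains $b$ points. The net property requires exactly that these points receive different digits. Thus $\nu(0,m,2)=(b!)^{mN/b}$, and (8) gives $n(0,m,2)\le\eta_bN$.

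Now choose all these bijections independently and uniformly. Then place the points independently and uniformly in their boxes of shape $(m,m)$. We use the permanent inequality of Bristiel and Caputo [15, Corollary 1.14 and (1.19)]. In probabilistic form it says that, for nonnegative numbers $v_{ix}$ and a uniform permutation $\pi$ of $b$ symbols,

$$\mathbf E\prod_{i=1}^b v_{i,\pi(i)}^{\eta_b}\le\prod_{i=1}^b\Big(\frac1b\sum_{x=1}^b v_{ix}\Big)^{\eta_b}.$$

Let $B$ be closed. Let $v_p(k)$ be the fraction covered by $B$ of the box of shape $(k,m)$ containing point $p$. By the last inequality, $\prod_pv_p(k)^{\eta_b}$ is a supermartingale in $k$. Therefore

$$\Pr(\Xi\subset B)=\mathbf E\prod_pv_p(m)\le\mathbf E\prod_pv_p(m)^{\eta_b}\le\prod_pv_p(0)^{\eta_b}\le P(B)^{\eta_bN}.$$

The final step is the inequality of arithmetic and geometric means, as in [1]. This proves (i).

For (iii) we extend an almost independent sample to a net. The corrections are signed configurations of the kind used for integral designs [16].

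*Step 1: a supply of points.* For every $b$ and $d$ there are $t_0$ and a $(t_0,d)$-sequence $z_0,z_1,\dots$ in base $b$ [4, Chapter 4]. This means that for every $r\ge t_0$ its consecutive blocks of length $b^r$ are $(t_0,r,d)$-nets. Put $a=b^{t_0}$. For every box $B$ and every $h$ we then have

$$\big|\#\{i<h:z_i\in B\}-hP(B)\big|\le a. \tag{9}$$

We identify multisets with counting measures. Call a multiset *balanced* if it is proportional to $P$ on the boxes of order at most $s$. The multiset $\{z_0,\dots,z_{h-1}\}$ is balanced when $ab^s$ divides $h$. It stays balanced when a constant is added modulo $b$ to a fixed digit of all its points.

*Step 2: completion.* Let $Y$ be a multiset of $n$ points, where $ab^s$ divides $n$. Suppose that

$$|Y(B)-nP(B)|\le D\quad\text{for all boxes } B\text{ of order } s. \tag{10}$$

We claim that $Y$ can be made balanced by adding at most $Cm^d(D+m^d)b^s$ points, their number being a multiple of $ab^s$.

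For a signed measure $\rho$, let $E_k\rho$ have constant density on each box of shape $k$ and the same masses there as $\rho$. Put

$$\Delta_k\rho=\sum_{e\in\{0,1\}^d,\ e\le k}(-1)^{|e|}E_{k-e}\rho .$$

Inequalities between shapes are coordinatewise. Since $E_kE_j=E_{\min(k,j)}$, we have $\Delta_kE_j=0$ unless $k\le j$.

For $k\ne0$ let $I=\{l:k_l>0\}$. For $U\subset I$, let $\rho^U$ be the image of $\rho$ under the map which sets digit $k_l$ of coordinate $l$ to zero for all $l\in U$. Define

$$G_k\rho=\sum_{U\subset I}(-1)^{|U|}\rho^U.$$

On a box of shape $j\not\ge k$ the terms cancel in pairs, so $G_k\rho$ vanishes there. Call a box of shape $k$ *regular* if digit $k_l$ of coordinate $l$ is nonzero on it for every $l\in I$.

Start with $\xi=Y-nP$. This measure has total mass zero and integer values on the boxes of order at most $s$. We treat the shapes $k$ with $1\le|k|\le s$ one at a time, in nondecreasing order of $|k|$, keeping $\xi$ zero on the boxes of all shapes already treated.

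At shape $k$, take in each regular box $Q$ the first $|\xi(Q)|$ terms of the sequence which lie in $Q$, with the sign of $\xi(Q)$. Let $\rho_k$ be the resulting signed measure, and replace $\xi$ by $\xi-G_k\rho_k$. Earlier shapes are not affected. The new $\xi$ vanishes on the regular boxes. It also vanishes on the boxes of every shape obtained by lowering one entry of $k$. By induction on the number of zeros among the digits in positions $k_l$, it therefore vanishes on all boxes of shape $k$.

We next bound the size of the corrections. By (9), $\rho_j-E_j\rho_j$ is at most $2a$ in absolute value on every box of shape $\ge j$. Hence $G_j(\rho_j-E_j\rho_j)$ is at most $C$ in absolute value on every box. The measure $G_jE_j\rho_j$ has constant density on boxes of shape $j$, so $\Delta_k$ annihilates it if $j$ is treated before $k$. For such $j$ and any box $Q$ of shape $k$, we get $|\Delta_kG_j\rho_j(Q)|\le C$.

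Just before $k$ is treated we have $\xi(Q)=\Delta_k\xi(Q)$. Since there are at most $(m+1)^d$ shapes, (10) gives

$$|\xi(Q)|\le2^dDb^sP(Q)+Cm^d.$$

By (9), all the $\rho_k$ therefore use only terms $z_i$ with $i<h$, for some multiple $h\le C(D+m^d)b^s$ of $ab^s$.

Let $Z_k$ be the union of the $b^{|I|}$ copies of $\{z_0,\dots,z_{h-1}\}$ obtained by adding all possible constants modulo $b$ to digit $k_l$ of coordinate $l$, $l\in I$. Then $Z_k$ is balanced, and $Z_k-G_k\rho_k$ is a nonnegative counting measure. So $Y+\sum_k(Z_k-G_k\rho_k)$ is a balanced multiset containing $Y$. This proves the claim.

*Step 3: the sample.* Put $\delta=(m^{2d+1}/T)^{1/2}$. We may assume that $\delta$ is below any fixed positive constant, since otherwise (iii) is trivial. In particular $t\ge t_0$.

Take $D=C_1\sqrt{Tm}$. There are at most $N^d$ boxes of order $s$. By Bernstein's inequality, for large enough $C_1$ an independent sample of any size $n\le N$ satisfies (10) with probability at least $1-N^{-2}$. For this $D$, Step 2 adds at most $C_2\delta N$ points.

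Let $n$ be the largest multiple of $ab^s$ not exceeding $(1-C_2\delta)N$, so that $n-1\ge(1-C\delta)N$. Let $Y$ be an independent sample of size $n$ conditioned on (10). Complete it by Step 2, and add copies of $\{z_0,\dots,z_{ab^s-1}\}$ until there are $N$ points. The result is a random $(t,m,d)$-net containing $Y$.

Let $B$ be closed and $\varepsilon=1-P(B)$. If $\varepsilon\ge N^{-2}$, then

$$\Pr(Y\subset B)\le\frac{(1-\varepsilon)^n}{1-N^{-2}}\le(1-\varepsilon)^{n-1}.$$

Suppose that $\varepsilon<N^{-2}$. Condition (10) involves only the first $s$ digits and is invariant under their common shifts modulo $b$. Hence each point of $Y$ is uniform. Any two given points both fall outside $B$ with probability at most $2\varepsilon^2$. Bonferroni's inequality gives

$$\Pr(Y\not\subset B)\ge n\varepsilon-n(n-1)\varepsilon^2\ge(n-1)\varepsilon\ge1-(1-\varepsilon)^{n-1}.$$

Thus (2) holds with exponent $n-1$, and (iii) follows. ∎

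**Corollary.** Fix $b$, $d\ge3$ and $\varepsilon>0$, and let $m\to\infty$ with $t=t(m)\le m$. If $t\le(d-2-\varepsilon)\log_bm$, then $n(t,m,d)/N\to0$. If $t\ge(2d+1+\varepsilon)\log_bm$, then $n(t,m,d)/N\to1$.

We have not determined where between $d-2$ and $2d+1$ the transition takes place.

## 4 Asymptotic criteria near the maximum

The bound (8) uses a set $B$ of very small volume, and so concerns very poor record values. In this section we consider the chance of missing a set of volume $v/N$ on which $f$ is largest. For the independent sample $\Xi_N$ of size $N$ this chance is at most $e^{-v}$. For the plane nets of Theorem 2(i) it is at most $e^{-\eta_bv}$.

We also use the moment criterion of [1],

$$\Psi_f(\Xi)=\mathbf E\big(\max f-M[f,\Xi]\big)^k,\qquad k>0.$$

For $\alpha>0$, let $\mathcal F_\alpha$ be the class of continuous $f$ with $P(f>\max f-y)=y^\alpha$ for $0\le y\le1$. These functions satisfy the regular variation condition A of [1]. With $\beta=k/\alpha$, every $f\in\mathcal F_\alpha$ has

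$$\Psi_f(\Xi_N)=\int_0^1\beta u^{\beta-1}(1-u)^N\,du\le\Gamma(\beta+1)N^{-\beta}, \tag{11}$$

and the two sides are equivalent as $N\to\infty$. Thus $(\Psi_f(\Xi)/\Psi_f(\Xi_N))^{1/\beta}$ measures the loss in sample size. For the plane nets of Theorem 2(i) its upper limit is at most $1/\eta_b\le2$, for every $\beta$.

**Theorem 3.** Let $d\ge3$. There are positive constants $C,c,v_0,\beta_0$, depending only on $b$, $d$ and $t$, such that every random $(t,m,d)$-net $\Xi$ has the following properties.

(i) If $v_0\le v\le N/2$, there is an open set $A$ with $P(A)\ge v/N$ and

$$\Pr(\Xi\cap A=\emptyset)\ge\exp\Big\{-Cv\,\frac{(\log\log v)^4}{\log v}\Big\}.$$

For $t=0$ the right side can be replaced by $\exp\{-Cv^{1-c}\}$.

(ii) If $\beta\ge\beta_0$ and $N\ge2\beta\log\beta$, there is $f\in\mathcal F_\alpha$ with

$$\Big(\frac{\Psi_f(\Xi)}{\Psi_f(\Xi_N)}\Big)^{1/\beta}\ge\frac{c\log\beta}{(\log\log\beta)^4}.$$

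**Proof.** For (i), choose $m'$ with $b^{m'-1}<2v\le b^{m'}$. The points in a fixed box of order $m-m'$ form, after rescaling, a random $(t,m',d)$-net. Their first three coordinates form a random $(t,m',3)$-net.

It is therefore enough to prove the following for $d=3$ and large $m$: for some shape of order $m+1$, the pattern $X$ of $\Xi$ has Shannon entropy

$$H(X)\le CN\,\frac{\log^4m}{m}, \tag{12}$$

and $H(X)\le CN^{1-c}$ if $t=0$. Indeed, some value of $X$ has probability at least $e^{-H(X)}$. It occupies at most $N$ of the $bN$ boxes of that shape. The interiors of the other boxes form a set $A$ of volume at least $1/2$.

Put $K=\lceil m/2\rceil$ and let $0\le r\le\lfloor m/2\rfloor$. For an elementary interval $I$ of length $b^{-r}$, consider the points whose first coordinate lies in $I$. Let $Z_I$ be the pattern of shape $(K,K)$ of their last two coordinates. After rescaling, these points form a $(t,m-r,3)$-net, and $K\le m-r$. By Theorem 1,

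$$F(r):=\sum_{|I|=b^{-r}}H(Z_I)\le b^r\log\nu(t,m-r,3)\le CN\log^4m. \tag{13}$$

Put $D=t+1$ and let $r\ge D$. Choose $j_2,j_3\le K$ with $j_2+j_3=m+1-r$. Let $Z'_I$ be the coarsening of $Z_I$ to shape $(j_2,j_3)$. The list of all the $Z'_I$ is the pattern $X_r$ of $\Xi$ of shape $(r,j_2,j_3)$, which has order $m+1$.

Let $J$ be an elementary interval of length $b^{D-r}$. The shape $(r-D,j_2,j_3)$ has order $s$, so $\sum_{I\subset J}Z'_I$ is not random. Hence $Z'_I$, which is a function of $Z_I$, is also a function of the other $Z_{I'}$ with $I'\subset J$. Since $Z_J=\sum_{I'\subset J}Z_{I'}$, for each $I\subset J$ we obtain

$$H(Z_J)\le\sum_{I'\subset J,\ I'\ne I}H(Z_{I'})+H(Z_I\mid Z'_I)=\sum_{I'\subset J}H(Z_{I'})-H(Z'_I).$$

Average over $I\subset J$ and sum over $J$. This gives

$$H(X_r)\le\sum_IH(Z'_I)\le b^D\big(F(r)-F(r-D)\big).$$

Add these inequalities over the multiples $r$ of $D$ in $[D,m/2]$. The right sides telescope, and (13) shows that (12) holds for some $X_r$.

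Now let $t=0$, so that $D=1$. The other $Z_{I'}$ determine the coarsenings of $Z_I$ for all admissible $(j_2,j_3)$. Two consecutive shapes $(j_2,j_3)$ and $(j_2+1,j_3-1)$ both refine $(j_2,j_3-1)$. Every box of this last shape contains exactly one point with first coordinate in $I$. Each point can therefore be followed from the shape with $j_3=K$ to the shape with $j_2=K$, and this recovers $Z_I$.

The preceding argument, with $Z_I$ in place of $Z'_I$, now gives $F(r-1)\le(1-1/b)F(r)$. With (13) this yields $H(X_1)\le F(1)\le CN^{1-c}$, and (i) is proved.

For (ii), apply (i) with $v=\beta\log\beta/(\log\log\beta)^4$. The resulting set $A$ is missed with probability at least $e^{-C\beta}$.

Choose $\delta>0$ so that the distance to the complement of $A$ exceeds $2\delta$ on a set of volume greater than $v/(2N)$. Approximate this distance function on $\mathcal X$, with error less than $\delta$, by a nonconstant polynomial $g$. Then $\{g>\delta\}\subset A$ and $P(g>\delta)>v/(2N)$. The distribution of $g$ has no atoms, so $U(x)=P(g>g(x))$ is continuous and uniformly distributed on $[0,1]$. Moreover, $U\ge v/(2N)$ outside $A$.

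Hence $f=1-U^{1/\alpha}$ belongs to $\mathcal F_\alpha$, and

$$\Psi_f(\Xi)\ge\Big(\frac v{2N}\Big)^\beta e^{-C\beta}.$$

Comparing this with (11) and using $\Gamma(\beta+1)\le\beta^\beta$, we obtain (ii). ∎

## References

[1] M. Kondratovich, A. Zhigljavsky, Comparison of independent and stratified sampling schemes in problems of global optimization, in *Monte Carlo and Quasi-Monte Carlo Methods 1996*, Springer, 1998.

[2] L. Goldstein, Y. Rinott, M. Scarsini, Stochastic comparisons of stratified sampling techniques for some Monte Carlo estimators, *Bernoulli* 17 (2011).

[3] A. A. Zhigljavsky, *Theory of Global Random Search*, Kluwer, 1991.

[4] H. Niederreiter, *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM, 1992.

[5] A. B. Owen, Scrambling Sobol' and Niederreiter–Xing points, *J. Complexity* 14 (1998).

[6] B. Doerr, M. Gnewuch, On negative dependence properties of Latin hypercube samples and scrambled nets, arXiv:2104.10799.

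[7] M.-L. Cauwet et al., Fully parallel hyperparameter search: reshaped space-filling, arXiv:1910.08406.

[8] J. Noonan, A. Zhigljavsky, Improving exploration strategies in large dimensions and rate of convergence of global random search algorithms, arXiv:2208.11542.

[9] G. Leobacher, F. Pillichshammer, T. Schell, Construction algorithms for plane nets in base $b$, preprint, 2015.

[10] A. G. M. Ahmed, P. Wonka, Optimizing dyadic nets, *ACM Trans. Graphics* 40 (2021).

[11] R. Dwivedi, O. N. Feldheim, O. Gurel-Gurevich, A. Ramdas, The power of online thinning in reducing discrepancy, *Probab. Theory Related Fields* 174 (2019).

[12] G. Smirnov, R. Vershynin, Random sets are close to low-discrepancy sets, arXiv:2607.12263.

[13] J. L. Massey, *Threshold Decoding*, MIT Press, 1963.

[14] J. Radhakrishnan, An entropy proof of Bregman's theorem, *J. Combin. Theory Ser. A* 77 (1997).

[15] A. Bristiel, P. Caputo, Entropy inequalities for random walks and permutations, arXiv:2109.06009.

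[16] J. E. Graver, W. B. Jurkat, The module structure of integral designs, *J. Combin. Theory Ser. A* 15 (1973).
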